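\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Universal Sampling Lines for Phase Retrieval
  of Sparse, Multivariate Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Sampling Lines for Sparse Phase Retrieval}
\institute{}
\maketitle

\begin{abstract}
  A sparse signal without repeated differences can usually be recovered
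  from its Fourier intensity on a few lines,
  but which lines work depends on the signal.
  In this paper,
  we ask how far collision-freeness has to be strengthened
  until one finite set of lines serves all signals of all sparsity levels.
  We show that no finite order of collision-freeness is enough,
  whereas infinite order is.
  For any finite set of lines,
  there are indistinguishable signals
  whose positions satisfy no additive relation up to a prescribed length.
  In contrast,
  $D^6$ explicit lines in $\BR^D$ determine every signal
  with rationally independent positions
  up to the inevitable ambiguities.
  In the plane,
  one may take 64 lines separated by the golden angle,
  and 16 of them for positive signals.
  The proof relies on moments with respect to discontinuous additive functions.
  We further show that the required number of generic lines
  grows at least quadratically in $D$.
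\end{abstract}

\section{Introduction}
\label{sec:intro}

In crystallography and in speckle imaging,
an object made of many copies of one building block
is observed through the modulus of its Fourier transform.
Such an object is modeled by a complex measure
\begin{equation*}
  \mu = \sum_{n=1}^N c_n \, \nu(\cdot - T_n)
\end{equation*}
with known structure $\nu$,
unknown coefficients $c_n$,
and unknown positions $T_n \in \BR^D$.
Building on the univariate method in \cite{BP17},
Beinert and Rezaei \cite{BR23} showed that
very few lines through the origin carry enough information to recover $\mu$.
Their guarantees assume distinct moduli $\abs{c_n}$
and collision-freeness,
which means that no difference $T_n - T_k$ occurs twice.
They use $2D-1$ partly adaptive lines
if the projections onto the axes are collision-free,
and three generic lines in the plane.

In both results, the lines have to suit the signal.
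In this paper,
we ask whether they can be fixed once and for all.
A collision is an additive relation between four positions,
so it is natural to exclude longer relations too.
\emph{Which order of collision-freeness is needed
for finitely many fixed lines to determine every signal,
regardless of $N$?}

The difficulty is that
no such assumption keeps the projections collision-free.
For given directions $\theta_1, \dots, \theta_L$,
let $T_1 = 0$,
and let $T_{j+1}$ be orthogonal to $\theta_j$ and of generic length.
These positions satisfy no additive relation,
but two of them coincide in each projection.
Hence the problem cannot be reduced to univariate phase retrieval.

\paragraph{Methodology and Relation to the Literature}

Fixed lines have mainly been studied for known phases.
Plonka and Wischerhoff \cite{PW13} conjectured that
four predetermined lines suffice in the plane,
which Diederichs and Iske \cite{DI15} disproved.
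To determine all configurations of $N$ points,
more than $(D-1)\log_2 N$ lines are necessary \cite{Dym25},
and $\mathcal O(D \log N \log\log N)$ generic lines are sufficient,
see \cite{MPS08} for the plane and \cite{LS26} in general.
A bounded number of fixed lines is known to work
for almost all positions \cite{DDP17},
but the exceptional positions depend on the lines
and include the above example.
The closest relative of our guarantee
is the theorem of Gardner and McMullen \cite{GM80},
by which four directions with transcendental cross-ratio
determine all planar convex bodies.

It is classical that $L$ planar projections determine
the moments of degree less than $L$,
see \cite{AT07,Alp26} for applications in discrete tomography.
These finitely many numbers cannot identify arbitrarily many positions.
Our main observation is that transcendental directions also determine
the moments with respect to \emph{discontinuous} additive functions,
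which are the functions behind Dehn's invariant \cite{Deh01}.
In these coordinates,
rationally independent positions become the vertices of a simplex.
We then identify the simplex by arguments known
from truncated moment problems \cite{CF96}
and from fourth-order tensor decomposition \cite{DCC07}.

\paragraph{Contribution}

We show that fixed lines exist
exactly when the order of collision-freeness is infinite.
Every signal with rationally independent positions
is determined by $D^6$ explicit lines,
with no assumption on the coefficients or on the projections
(Theorem~\ref{thm:universal}).
To our knowledge,
a bound independent of $N$ for this class is new even for known phases.
For every finite order,
on the other hand,
every finite set of lines fails
(Theorem~\ref{thm:finite}).
Finally,
the number of generic lines needed just to determine
the sparsity level of real, rationally independent signals with non-zero mass
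has the exact order $D^2$
(Theorem~\ref{thm:count}).

\paragraph{Outline}

Projections and additive moments are introduced in \S\,\ref{sec:prelim},
and the problem is formalized in \S\,\ref{sec:problem}.
The recovery guarantee is proved in \S\,\ref{sec:universal},
and the counterexamples are constructed in \S\,\ref{sec:finite}.
In \S\,\ref{sec:dimension},
we study the dependence on the dimension.
Open points are collected in \S\,\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Projections of Point Measures}

Throughout, $D \ge 2$.
A \emph{point measure} is a finite sum
$\sigma = \sum_\ell \gamma_\ell \, \delta_{\tau_\ell}$
with $\gamma_\ell \in \BC$ and $\tau_\ell \in \BR^D$.
Its Fourier transform is
$\hat\sigma(\omega) = \sum_\ell \gamma_\ell \, \e^{-\I \ip{\omega}{\tau_\ell}}$.
Since distinct exponentials are linearly independent,
$\hat\sigma$ vanishes on the line $\BR\theta$ if and only if
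\begin{equation}
  \label{eq:invisible}
  \sum_{\ell \,:\, \ip{\theta}{\tau_\ell} = b} \gamma_\ell = 0
  \quad\text{for all } b \in \BR.
\end{equation}
In this case, we call $\sigma$ \emph{invisible} in the direction $\theta$.

\subsection{Additive Moments}

A function $\phi \colon \BR^D \to \BR$ is \emph{additive}
if it is linear over $\BQ$.
Its values can be prescribed freely on every $\BQ$-linearly independent set.
Let $\cP_s$ be the complex span of all products of at most $s$ additive functions,
including the constant $1$.
We call the finite sums $\int p \diff\sigma$ with $p \in \cP_s$
the \emph{additive moments} of $\sigma$ up to degree $s$.
Only the restrictions of additive functions
to finite-dimensional rational subspaces will matter.

\section{The Phase Retrieval Problem}
\label{sec:problem}

As in \cite{BR23},
we fix a finite complex measure $\nu$
whose Fourier transform has no zeros.
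A \emph{signal with $N$ components} has the form
\begin{equation}
  \label{eq:signal}
  \mu = \nu * \sum_{n=1}^N c_n \, \delta_{T_n}
\end{equation}
with $c_n \in \BC \setminus \{0\}$ and distinct $T_n \in \BR^D$.
Its Fourier intensity satisfies
$\abs{\hat\mu}^2 = \abs{\hat\nu}^2 \, \hat\alpha$
with the \emph{autocorrelation}
\begin{equation*}
  \alpha \coloneqq \sum_{n,k=1}^N c_n \bar c_k \, \delta_{T_n - T_k}.
\end{equation*}
The data of a second signal $\mu'$ are marked by primes.
Thus $\abs{\hat\mu} = \abs{\hat\mu'}$ on $\BR\theta$
if and only if $\alpha - \alpha'$ is invisible in the direction $\theta$.

\begin{definition}[Universal Lines]
  Two signals are \emph{equivalent}
  if they differ only by the inevitable ambiguities,
  namely a common unimodular factor of the $c_n$,
  a common shift of the $T_n$,
  and the map $(c_n, T_n) \mapsto (\bar c_n, -T_n)$.
  A set of lines through the origin is \emph{universal} for a class of signals
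  if any two signals in the class
  with the same Fourier intensity on these lines are equivalent.
\end{definition}

\begin{definition}[Order of Collision-Freeness]
  The signal \eqref{eq:signal} is \emph{collision-free of order $r$} if
  \begin{equation*}
    \sum_{n=1}^N k_n T_n \ne 0
    \quad\text{for all } k \in \BZ^N \setminus \{0\}
    \text{ with } \sum_{n=1}^N k_n = 0
    \text{ and } \sum_{n=1}^N \abs{k_n} \le 2r.
  \end{equation*}
  It is \emph{rationally independent} if this holds for every $r$.
\end{definition}

Order two is the collision-freeness of \cite{BR23}.
Rational independence means that
$T_2 - T_1, \dots, T_N - T_1$ are linearly independent over $\BQ$.
It holds for almost all positions,
and it is preserved by rotations
and by all other invertible affine maps.

We state our results for whole lines,
since finitely many samples determine the rest.

\begin{lemma}[Equispaced Samples]
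  \label{lem:samples}
  Let $\mu$ and $\mu'$ have at most $N$ components,
  and let both sets of positions have diameter less than $\pi/h$.
  If $\abs{\hat\mu}$ and $\abs{\hat\mu'}$ agree at $hm\,\theta/\norm{\theta}$
  for $m = 0, \dots, 2N(N-1)$,
  then they agree on $\BR\theta$.
\end{lemma}

\begin{proof}
  The function $t \mapsto (\hat\alpha - \hat\alpha')(t\theta/\norm{\theta})$
  is an exponential sum with at most $2N(N-1)+1$ frequencies,
  all in $(-\pi/h, \pi/h)$.
  Its coefficients thus solve a homogeneous Vandermonde system
  with distinct nodes and vanish.
  \qed
\end{proof}

\section{Sparse Phase Retrieval on Universal Lines}
\label{sec:universal}

\begin{definition}[Admissible Directions]
  \label{def:adm}
  We call $\theta_1, \dots, \theta_L \in \BR^D$ \emph{admissible}
  in each of the following cases:
  \begin{enumerate}[(a),nosep]
  \item their $DL$ coordinates are algebraically independent over $\BQ$;
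  \item $\theta_j = (1, \xi^j, \xi^{2j}, \dots, \xi^{(D-1)j})$
    with transcendental $\xi \in \BR$;
  \item $D = 2$ and $\theta_j = (\cos j\beta, \sin j\beta)$
    with transcendental $\e^{\I\beta}$.
  \end{enumerate}
\end{definition}

Almost every choice of directions is of type (a).
In (c),
the angle $\beta$ may be any non-zero rational number by Lindemann's theorem,
or the golden angle $\pi(3 - \sqrt5)$ by the Gelfond--Schneider theorem.
In all three cases,
any $D$ of the directions are linearly independent.

\begin{theorem}[Phase Retrieval on Universal Lines]
  \label{thm:universal}
  Let $\theta_1, \dots, \theta_L$ be admissible.
  Let $\mu$ be rationally independent with $N$ components,
  and let $\mu'$ be an arbitrary signal with at most $N$ components.
  Assume that
  \begin{enumerate}[(i),nosep]
  \item $L \ge D^6$, or
  \item $L \ge D^4$, both signals have real coefficients,
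    and $\sum_n c_n \ne 0$.
  \end{enumerate}
  If $\abs{\hat\mu} = \abs{\hat\mu'}$ on $\BR\theta_1, \dots, \BR\theta_L$,
  then $\mu$ and $\mu'$ are equivalent.
\end{theorem}

Given two rationally independent signals,
we may let the one with more components play the role of $\mu$.
Therefore $D^6$ admissible lines are universal
for the class of all rationally independent signals.
By Lemma~\ref{lem:samples},
$\mathcal O(N^2)$ samples per line are enough.

The proof rests on the following lemma.

\begin{lemma}[Additive Moments from Lines]
  \label{lem:moments}
  If a point measure $\sigma$ is invisible
  in $L \ge D^s$ admissible directions,
  then $\int p \diff\sigma = 0$ for all $p \in \cP_s$.
\end{lemma}

\begin{proof}
  For $p = 1$, the claim is $\hat\sigma(0) = 0$.
  Since initial segments of admissible directions are admissible,
  it suffices to consider $L = D^s$ and $p = \phi_1 \cdots \phi_s$
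  with additive $\phi_i$ and $s \ge 1$.
  We work in the commutative ring
  \begin{equation*}
    R \coloneqq \BC \otimes_\BQ \BR \otimes_\BQ \cdots \otimes_\BQ \BR
  \end{equation*}
  with $s$ real factors.
  For $t \in \BR$,
  let $t^{(i)} \in R$ have the entry $t$ in the $i$th real factor
  and $1$ elsewhere.
  Each map $t \mapsto t^{(i)}$ is a ring homomorphism.
  For $a \in \{1, \dots, D\}^s$, define
  \begin{equation*}
    M_a \coloneqq \sum_\ell
    \gamma_\ell \otimes \tau_{\ell,a_1} \otimes \cdots \otimes \tau_{\ell,a_s}
    \in R,
  \end{equation*}
  where $\tau_{\ell,d}$ is the $d$th coordinate of $\tau_\ell$.
  Using \eqref{eq:invisible} and expanding the inner products,
  we obtain
  \begin{equation}
    \label{eq:system}
    0
    = \sum_\ell \gamma_\ell \otimes \ip{\theta_j}{\tau_\ell}
    \otimes \cdots \otimes \ip{\theta_j}{\tau_\ell}
    = \sum_a \theta_{j,a_1}^{(1)} \cdots \theta_{j,a_s}^{(s)} \, M_a
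  \end{equation}
  for $j = 1, \dots, L$.
  This is a square linear system for the $M_a$.
  We denote its matrix by $A$.

  The coordinates of the directions lie in a purely transcendental field
  $F = \BQ(\xi)$.
  Here $\xi$ is the tuple of all coordinates in case (a),
  the given number in case (b),
  and $\tan(\beta/2)$ in case (c).
  The entries of $A$ thus belong to
  $S \coloneqq \BC \otimes F \otimes \cdots \otimes F \subset R$.
  This ring is a localization of the polynomial ring
  $\BC[\xi^{(1)}, \dots, \xi^{(s)}]$
  and hence an integral domain.
  We claim that $\det A \ne 0$.
  \begin{enumerate}[(a),nosep]
  \item The $\theta_{j,d}^{(i)}$ are independent variables.
    Substituting the $D^s$ different tuples of unit vectors
    for the tuples $(\theta_j^{(1)}, \dots, \theta_j^{(s)})$
    turns $A$ into a permutation matrix.
  \item The entries of $A$ are $\lambda_a^j$
    with the distinct monomials $\lambda_a = \prod_i (\xi^{(i)})^{a_i - 1}$,
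    so $A$ is a Vandermonde matrix with distinct non-zero nodes.
  \item With the imaginary unit taken from the factor $\BC$, we have
    $(\cos j\beta)^{(i)} \pm \I (\sin j\beta)^{(i)} = z_i^{\pm j}$
    for $z_i \coloneqq (1 + \I\xi^{(i)})/(1 - \I\xi^{(i)})$.
    An invertible, constant column transformation therefore turns $A$
    into the Vandermonde matrix
    with the distinct nodes $z_1^{\pm1} \cdots z_s^{\pm1}$.
  \end{enumerate}

  Multiplying \eqref{eq:system} by the adjugate of $A$
  gives $\det A \cdot M_a = 0$.
  Since $\BR$ is a vector space over $F$,
  the ring $R$ is a free module over the domain $S$.
  Consequently, $M_a = 0$ for all $a$.
  Finally, let $e_d$ be the unit vectors,
  and apply to $M_a$ the well-defined $\BQ$-linear map
  \begin{equation*}
    \gamma \otimes t_1 \otimes \cdots \otimes t_s
    \mapsto
    \gamma \, \phi_1(t_1 e_{a_1}) \cdots \phi_s(t_s e_{a_s}).
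  \end{equation*}
  Summation over $a$ yields
  $\sum_\ell \gamma_\ell \, \phi_1(\tau_\ell) \cdots \phi_s(\tau_\ell) = 0$.
  \qed
\end{proof}

The next lemma concerns the complete Fourier intensity.
Uniqueness results of this kind are well known \cite{RCLV13},
and the rationally independent case has a short direct proof.

\begin{lemma}[Recovery from the Autocorrelation]
  \label{lem:auto}
  Let $\mu$ be rationally independent with $N$ components,
  and let $\mu'$ have at most $N$ components.
  If $\alpha' = \alpha$, then $\mu$ and $\mu'$ are equivalent.
\end{lemma}

\begin{proof}
  The case $N = 1$ is clear.
  The support $\Delta \coloneqq \{T_n - T_k\}$ of $\alpha$
  has $N(N-1) + 1$ points.
  Hence $\mu'$ has exactly $N$ components,
  and all its differences lie in $\Delta$.
  Write each of the $N-1$ vectors $T_n' - T_1'$, $n > 1$,
  as $T_a - T_b$ with $a \ne b$.
  By rational independence,
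  $(T_a - T_b) - (T_c - T_d)$ with $a \ne b$ and $c \ne d$ lies in $\Delta$
  only if $a = c$ or $b = d$.
  Any two of our $N-1$ pairs $(a,b)$ thus share the first or the second index.
  It follows that all of them share the first or all share the second.
  After a shift and possibly a conjugated reflection,
  we may assume $T_n' = T_n$ for all $n$.

  The quotients $q_n \coloneqq c_n'/c_n$ now satisfy
  $q_n \bar q_k = 1$ for $n \ne k$.
  If $N \ge 3$, they are equal and unimodular.
  If $N = 2$,
  then $\alpha$ determines $\abs{c_1 c_2}$ and $\abs{c_1}^2 + \abs{c_2}^2$,
  so $\abs{c_1'} \in \{\abs{c_1}, \abs{c_2}\}$.
  After a conjugated reflection about the midpoint if necessary,
  $\abs{q_1} = 1$ and therefore $q_2 = q_1$.
  \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:universal}]
  (i)
  By Lemma~\ref{lem:moments},
  $\alpha$ and $\alpha'$ have the same additive moments up to degree six.
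  Let $\Delta$ and $\Delta'$ be their supports,
  and let $V$ be the rational span of $\Delta$.
  Every $\tau \in V$ has a unique representation
  $\tau = \sum_n x_n(\tau) \, T_n$
  with rational $x_n(\tau)$ summing to zero.
  We extend the $x_n$ to additive functions on $\BR^D$.
  They have two useful properties.

  First, every function on $\Delta$ is the restriction of an element of $\cP_3$.
  Indeed, for $n \ne k$,
  the function $-\frac12 x_n x_k (1 + x_n)$
  equals one at $T_n - T_k$ and vanishes on the rest of $\Delta$,
  and $\cP_3$ also contains the constants.

  Second, $\Delta$ is the common zero set of
  $J \coloneqq \{p \in \cP_3 : p|_\Delta = 0\}$.
  Indeed, $J$ contains all additive functions vanishing on $V$,
  all $x_n^3 - x_n$,
  and all $x_n x_k x_l$ with distinct indices.
  A common zero thus lies in $V$,
  its coordinates lie in $\{0, \pm1\}$,
  at most two of them are non-zero,
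  and their sum is zero.

  Now consider the bilinear form
  \begin{equation*}
    (p, q) \mapsto \int pq \diff\alpha = \int pq \diff\alpha',
    \quad p, q \in \cP_3.
  \end{equation*}
  By the first property,
  its kernel is $J$ and has codimension $N(N-1) + 1$.
  The kernel also contains
  $J' \coloneqq \{p \in \cP_3 : p|_{\Delta'} = 0\}$,
  whose codimension is at most $\abs{\Delta'} \le N(N-1) + 1$.
  Hence $J' = J$,
  and the second property gives $\Delta' \subset \Delta$.
  Using the first property once more,
  we obtain $\alpha' = \alpha$,
  and Lemma~\ref{lem:auto} applies.

  (ii)
  Let first $N \le 3$.
  Suppose that $\alpha - \alpha'$ has an atom $\tau$.
  By \eqref{eq:invisible},
  every $\theta_j$ is orthogonal to $\tau - \tau'$
  for one of at most twelve further atoms $\tau'$.
  This implies $L \le 12(D-1) < D^4$, a contradiction.
  So $\alpha' = \alpha$, and Lemma~\ref{lem:auto} applies.

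  Let now $N \ge 4$.
  Comparing the intensities at the origin,
  we find $\sum_n c_n' = \pm \sum_n c_n$.
  After a sign change of $\mu'$ and a common scaling,
  both sums equal one.
  On the finite-dimensional real space of additive functions
  on the rational span of all $T_n$ and $T_n'$,
  we define the linear forms
  \begin{equation*}
    y_n(\phi) \coloneqq \phi(T_n) - \sum_{k} c_k \, \phi(T_k),
  \end{equation*}
  and likewise $y_n'$.
  Since $\sum_n c_n y_n = 0$, we have
  \begin{equation}
    \label{eq:central}
    \int \phi^2 \diff\alpha = 2 \, Q_2(\phi),
    \qquad
    \int \phi^4 \diff\alpha = 2 \, Q_4(\phi) + 6 \, Q_2(\phi)^2
  \end{equation}
  with $Q_s \coloneqq \sum_n c_n y_n^s$.
  Lemma~\ref{lem:moments} thus yields $Q_2 = Q_2'$ and $Q_4 = Q_4'$.

  By rational independence,
  $(y_1, \dots, y_N)$ maps onto the hyperplane $c^\perp \subset \BR^N$.
  With respect to the form $\sum_n c_n t_n^2$ on $\BR^N$,
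  the orthogonal complement of $c^\perp$
  is spanned by $(1, \dots, 1) \notin c^\perp$.
  Therefore
  \begin{equation}
    \label{eq:rank}
    \operatorname{rank} Q_2 = N - 1.
  \end{equation}
  As $Q_2'$ has the same rank,
  $\mu'$ has $N$ components,
  and $(y_1', \dots, y_N')$ maps onto $(c')^\perp$.

  A combination $\sum_n \kappa_n y_n^2$ with exactly $t$ non-zero terms
  has rank $t$ if $t < N$,
  and rank at least $N - 2 \ge 2$ if $t = N$.
  Hence the $y_n^2$ are linearly independent,
  and their multiples are the only forms of rank one in their span $Y$.
  By independence,
  there is for each $n$ a homogeneous second-order differential operator
  with constant coefficients
  that maps $y_n^2$ to $1$ and the other $y_k^2$ to $0$.
  It maps $y_n^4$ to $6 y_n^2$ and the other $y_k^4$ to $0$.
  So the $y_n^4$ are independent too,
  and the second derivatives of $Q_4$ span $Y$.
  The same statements hold for the $y_n'$.

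  It follows that $Y' = Y$
  and, after renumbering, $y_n' = \lambda_n y_n$ with real $\lambda_n \ne 0$.
  Comparing coefficients in $Q_2$ and $Q_4$ gives
  $c_n' \lambda_n^2 = c_n = c_n' \lambda_n^4$,
  so $\lambda_n = \pm1$ and $c_n' = c_n$.
  The relation $\sum_n c_n \lambda_n y_n = 0$
  is a multiple of $\sum_n c_n y_n = 0$,
  so all $\lambda_n$ are equal.
  Since additive functions separate points,
  $T_n' - T_k' = \lambda_1 (T_n - T_k)$ for all $n, k$.
  \qed
\end{proof}

\begin{remark}[Reconstruction]
  For positive coefficients,
  the proof of (i) leads to a finite procedure.
  Any non-negative point measure $\alpha'$
  with the same $D^6$ projections as $\alpha$
  satisfies $\int \abs{p}^2 \diff\alpha' = 0$ for $p \in J$
  and hence equals $\alpha$.
  Prony's method yields the projections of $\alpha$,
  and the first $D$ of them confine $\Delta$ to a finite grid.
  On this grid,
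  $\alpha$ is the only non-negative solution of a linear system.
\end{remark}

\begin{remark}[Known Phases]
  If $\hat\mu$ itself is measured,
  $D^3$ admissible lines determine a rationally independent $\mu$
  among all signals with at most $N$ components.
  Indeed,
  the rational barycentric coordinates $b_n \in \cP_1$
  interpolate on the positions,
  and the $b_n^2 - b_n \in \cP_2$ cut them out of their rational affine span.
  The proof of (i) then applies to the pairing of $\cP_2$ with $\cP_1$
  given by $\sum_n c_n \delta_{T_n}$.
  For this class,
  the conjecture in \cite{PW13} thus holds with eight lines in place of four.
\end{remark}

\begin{remark}[Polar Grids]
  Transcendence cannot simply be dropped from Definition~\ref{def:adm}.
  For an odd prime $p$ and $0 < \kappa < \pi/(2p)$,
  place unit coefficients on the polygon
  $\{\e^{\I(\kappa + 2\pi n/p)}\} \subset \BC \cong \BR^2$
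  and on its complex conjugate.
  These two signals are inequivalent,
  and they are rationally independent
  because $1 + z + \cdots + z^{p-1}$ is irreducible over $\BQ$.
  The reflection in each line of angle $j\pi/p$ interchanges the polygons,
  so their projections onto this line agree.
  The uniform polar grid with $p$ lines is therefore never universal.
\end{remark}

\section{Collision-Free Signals of Finite Order}
\label{sec:finite}

Although the previous proof only involves moments up to degree six,
it is not enough to exclude additive relations of bounded length.

\begin{theorem}[No Universal Lines for Finite Order]
  \label{thm:finite}
  For all non-zero $\theta_1, \dots, \theta_L \in \BR^D$ and all $r \ge 2$,
  there are inequivalent signals $\mu$ and $\mu'$
  with $\hat\mu = \hat\mu'$ on $\BR\theta_1, \dots, \BR\theta_L$.
  Both have the same positions,
  are collision-free of order $r$,
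  and have positive, pairwise distinct coefficients.
\end{theorem}

We first describe the positions.
We may assume that the directions are pairwise non-parallel,
and we add a direction $\theta_0$ parallel to none of them.
For $m \ge 2$, choose $w_1, \dots, w_m \in \BR^D$
whose coordinates are algebraically independent
over the field generated by the coordinates of $\theta_0, \dots, \theta_L$.
Let $U$ be the set of all words $u \in \{0, \dots, L\}^m$
that contain the letter $0$ exactly once.
For a word with $u_i = 0$, we set
\begin{equation}
  \label{eq:points}
  T_u \coloneqq w_i \prod_{l \ne i} \ip{\theta_{u_l}}{w_l}
  \quad\text{and}\quad
  \Theta_u \coloneqq \theta_{u_1} \otimes \cdots \otimes \theta_{u_m},
\end{equation}
where tensor products are from now on taken over $\BR$.
If $v$ arises from $u$ by replacing the letter $0$ with $j \in \{0, \dots, L\}$,
then
\begin{equation}
  \label{eq:proj}
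  \ip{\theta_j}{T_u} = \prod_{l=1}^m \ip{\theta_{v_l}}{w_l}.
\end{equation}
For $j = 0$,
the right-hand side is the multilinear form $\Theta_u$
evaluated at $w_1, \dots, w_m$.
By the choice of the $w_l$,
we thus have, for rational $k_u$,
\begin{equation}
  \label{eq:transfer}
  \sum_u k_u T_u = 0
  \quad\Longrightarrow\quad
  \sum_u k_u \Theta_u = 0.
\end{equation}

We call $C \subset U$ a \emph{circuit}
if the $\Theta_u$, $u \in C$, are minimally linearly dependent.
The next lemma is a special case of a result of Lovitz and Petrov \cite{LP23}.
We include a proof for completeness.

\begin{lemma}[Circuits]
  \label{lem:circuit}
  The words of a circuit with $\ell$ elements
  agree in all but at most $\ell - 2$ places.
  In particular, $\ell \ge 3$.
\end{lemma}

\begin{proof}
  Rescaling the directions does not change the circuits,
  so we may assume $\ip{\theta_j}{\eta} = 1$ for some $\eta$ and all $j$.
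  The space $Y_l \subset \BR^C$ of all functions
  $u \mapsto \ip{\theta_{u_l}}{w}$, $w \in \BR^D$,
  then contains the constants.
  Let $X_t$ be the span of the pointwise products $Y_1 \cdots Y_t$.
  We obtain a chain $X_0 \subset \cdots \subset X_m$,
  where $X_0$ consists of the constants.
  Further, $X_m = \lambda^\perp$,
  where $\lambda \in \BR^C$ is the relation of the circuit.
  This relation is unique up to scaling and has no zero entry.
  The dimension thus grows from $1$ to $\ell - 1$,
  and $X_t = X_{t-1}$ for all but at most $\ell - 2$ indices $t$.

  For such an index and $y \in Y_t$,
  we have $y X_{t-1} \subset X_{t-1}$ and hence $y X_m \subset X_m$.
  So $y\lambda$ is orthogonal to $X_m$
  and therefore a multiple of $\lambda$.
  Thus all $y \in Y_t$ are constant,
  which means that $u_t$ is the same for all $u \in C$.
  \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:finite}]
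  Adding a direction if necessary, we assume $L \ge 2$.
  There are $m L^{m-1}$ words.
  By Lemma~\ref{lem:circuit},
  a circuit of size $\ell$ is described by
  one word, $\ell - 2$ places, and the letters of the other words in these places.
  So there are at most $m L^{m-1} \, m^{\ell-2} (L+1)^{\ell^2}$ such circuits.

  For large $m$,
  we select each word independently with probability $3L^2/m$.
  The expected number of selected words is $3L^{m+1}$.
  The expected number of selected circuits of size at most $2r$ is at most
  \begin{equation*}
    \frac{L^{m-1}}{m} \sum_{\ell=3}^{2r} (3L^2)^\ell (L+1)^{\ell^2}
    \le L^{m+1}.
  \end{equation*}
  Deleting one word from each of these circuits in a suitable outcome,
  we obtain a set $U_0$ of at least $2L^{m+1}$ words
  without circuits of size at most $2r$.
  By \eqref{eq:transfer},
  any $2r$ of the $T_u$, $u \in U_0$, are linearly independent over $\BQ$.
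  These positions are hence distinct and collision-free of order $r$.

  By \eqref{eq:proj},
  $\ip{\theta_j}{T_u}$ takes at most $L^m$ values for each $j \ge 1$.
  The conditions \eqref{eq:invisible} for $\theta_1, \dots, \theta_L$
  thus form at most $L^{m+1} < \abs{U_0}$ homogeneous linear equations
  and have a non-zero solution $\gamma \in \BR^{U_0}$.
  Choose $c \in \BR^{U_0}$ such that
  both $c$ and $c' \coloneqq c + \gamma$ have positive, distinct entries.
  The Fourier transforms of the corresponding signals agree on all $L$ lines.
  If the signals were equivalent, then $\alpha' = \alpha$,
  and collision-freeness would give $c_u' c_v' = c_u c_v$ for $u \ne v$.
  For at least three positive entries,
  this forces $c' = c$, a contradiction.
  \qed
\end{proof}

For ordinary collision-freeness,
the random choice can be replaced by the terms of a determinant.

\begin{proposition}[An Invisible Collision-Free Signal]
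  \label{prop:det}
  Let $m = L + 1$,
  and let $G \subset U$ consist of the permutations of $0, \dots, L$.
  Then the $(L+1)!$ positions $T_u$, $u \in G$,
  are distinct and collision-free of order two,
  and
  \begin{equation*}
    \sigma \coloneqq \sum_{u \in G} \sgn(u) \, \delta_{T_u}
  \end{equation*}
  is invisible in the directions $\theta_1, \dots, \theta_L$.
\end{proposition}

\begin{proof}
  Interchanging the letters $0$ and $j$ reverses the sign of $u$
  and, by \eqref{eq:proj}, preserves $\ip{\theta_j}{T_u}$.
  This proves \eqref{eq:invisible}.
  At most two permutations agree outside two given places.
  By Lemma~\ref{lem:circuit},
  $G$ thus contains no circuit of size at most four,
  and \eqref{eq:transfer} gives the first assertion.
  \qed
\end{proof}

In particular, collision-freeness alone does not suffice
for deterministic adaptive sampling on a bounded number of lines either.
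Answer every query of such a scheme by zero,
and build $\sigma$ for the requested lines.
Both $\nu * \sigma$ and $2\nu * \sigma$ then produce exactly these answers.

\section{Dependence on the Dimension}
\label{sec:dimension}

The number of lines in \cite{BR23} is linear in $D$.
Generic universal lines have to be more numerous,
even if they are only asked to reveal $N$.

\begin{theorem}[Determining the Sparsity Level]
  \label{thm:count}
  Consider the rationally independent signals
  with real coefficients of non-zero sum,
  and let $\theta_1, \dots, \theta_L$ have algebraically independent coordinates.
  \begin{enumerate}[(i),nosep]
  \item If $L \ge D^2$,
    two such signals with the same Fourier intensity on the $L$ lines
    have the same number of components.
  \item If $1 \le L \le (D+1)^2/\e^2 - 1$,
    there are two such signals with different numbers of components
    and the same Fourier transform on the $L$ lines.
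  \end{enumerate}
\end{theorem}

We use two classical facts.
The first combines Schur--Weyl duality with the Robinson--Schensted correspondence,
see \cite{Rai98}:
the $m!$ operators permuting the factors of $(\BR^D)^{\otimes m}$ span a space
whose dimension is the number of permutations of $m$ letters
without a decreasing subsequence of length $D+1$.
The second is Horn's theorem \cite{Hor55}:
a finite family of vectors splits into two linearly independent families
if every subfamily $E$ has rank at least $\abs{E}/2$.

\begin{proof}
  (i)
  The identities \eqref{eq:central} and \eqref{eq:rank} hold for every $N$.
  So $N - 1$ is the rank of the quadratic form
  $\phi \mapsto \int \phi^2 \diff\alpha$,
  which is determined by Lemma~\ref{lem:moments}.

  (ii)
  Let $m = L + 1$,
  and choose $\theta_0, w_1, \dots, w_m$ such that
  all coordinates of all $\theta_j$ and $w_l$ are algebraically independent.
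  For $u \in G$,
  let $\Pi_u$ be the permutation of factors
  that maps $\theta_0 \otimes \cdots \otimes \theta_L$ to $\Theta_u$.
  By \eqref{eq:transfer} and the algebraic independence of the directions,
  every rational linear relation among the $T_u$ also holds among the $\Pi_u$.

  Set $q \coloneqq D + 1$.
  By a union bound and Stirling's inequality,
  the proportion of permutations with a decreasing subsequence of length $q$
  is at most
  \begin{equation*}
    \binom{m}{q} \frac{1}{q!}
    \le \frac{m^q}{(q!)^2}
    \le \frac{1}{2\pi q} \Bigl( \frac{\e^2 m}{q^2} \Bigr)^q
    < \frac12.
  \end{equation*}
  Hence the span of the $\Pi_u$ has a basis $B$
  consisting of more than $m!/2$ of these operators.
  Since the $\Pi_u$ form a group,
  each translate $\Pi_v B$ is again a basis.
  Averaged over $v \in G$,
  a subfamily $E$ has $\abs{E}\abs{B}/m!$ elements in $\Pi_v B$,
  so its rank is at least $\abs{E}/2$.

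  By Horn's theorem,
  $G$ splits into two parts $G_1$ and $G_2$ with independent operators.
  Enlarging the first part to a basis,
  we may assume $\abs{G_1} > \abs{G_2}$.
  In each part, the $T_u$ are linearly independent over $\BQ$.
  For a point $z$ outside the rational span of all $T_u$, define
  \begin{equation*}
    \mu \coloneqq \nu * \Bigl( c\,\delta_z + \sum_{u \in G_1} \sgn(u) \, \delta_{T_u} \Bigr),
    \qquad
    \mu' \coloneqq \nu * \Bigl( c\,\delta_z - \sum_{u \in G_2} \sgn(u) \, \delta_{T_u} \Bigr)
  \end{equation*}
  with $c > m!$.
  Both signals belong to the considered class.
  Their difference is $\nu * \sigma$ with $\sigma$ from Proposition~\ref{prop:det},
  so their Fourier transforms agree on the $L$ lines.
  \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We asked which order of collision-freeness allows
the sampling lines in sparse phase retrieval
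to be fixed independently of the signal and of its sparsity level.
No finite order does,
even for positive, distinct coefficients and known phases.
Infinite order does,
and almost every choice of $D^6$ lines is then universal.
We have not determined the least number of universal lines.
For generic lines,
it lies between $(D+1)^2/\e^2 - 1$ and $D^6$,
and our bounds have matching order only for the recovery of $N$.
Moreover, the guarantees concern exact data.
Rational independence is destroyed by arbitrarily small perturbations,
and we make no claim about stability.
Whether a Diophantine condition on the positions
yields stable recovery from boundedly many fixed lines is open.

\end{document}
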